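# Solving ℓ∞ Regression and Positive Linear Programs Faster than nnz/ε with Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized primal-dual method for box-simplex games, which include $\ell_\infty$ regression, and for packing, covering and mixed packing-covering linear programs. On an instance of size $N$ with $m$ constraints and $n$ variables, it reaches accuracy $\epsilon$ in expected time

$$\widetilde O\big(N+m^{1/3}(N/\epsilon)^{2/3}+\sqrt{Nn}/\epsilon\big).$$

For linear programs the bound is width-independent. It is never worse than the known rates $N/\epsilon$ and $N+(m+n)/\epsilon^2$, and it is always $\widetilde O(N\epsilon^{-2/3}+n\epsilon^{-4/3})$. The input size is therefore multiplied by a power of $1/\epsilon$ strictly below one, even when every constraint has $O(1)$ nonzeros. Two devices give the speedup: a primal update that makes few large moves, and random thresholds that leave only $\widetilde O(n)$ constraints in need of accurate tracking at any moment. We also apply the framework to constrained average-reward Markov decision processes (MDPs).

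## 1 Introduction

Jin and Sidford [JS20] solve MDPs by writing them as games between a box and a simplex and running stochastic mirror descent (SMD). Their analysis covers every such game. It gives time $\widetilde O((m+n)\epsilon^{-2})$ once samplers for the matrix have been built. The competing bound, due to Sherman [She17], is $\widetilde O(N/\epsilon)$ for an input of size $N$. The same two rates are known for packing and covering linear programs [KY14, AO19, WRM16].

Many of these problems are tall. A regression problem has more observations than parameters, and an MDP has more state-action pairs than states. Both rates charge at least $1/\epsilon$ for every constraint, although about $n$ constraints determine the optimum. Variance reduction, where it is available, does the same [CJST19].

In this paper we show that this charge is avoidable: a sparse constraint costs only $\widetilde O(\epsilon^{-2/3})$. That exponent is known for the Euclidean ball and the simplex [CJJS21, CJJS24, KOS26]. The methods behind it rely on a strongly convex regularizer of small range, which the box does not have. Our method needs no such regularizer and uses no Nesterov acceleration.

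### 1.1 Problem Setup

Write $\Delta^m$ for the probability simplex and $\|M\|_\infty$ for the largest $\ell_1$ norm of a row of $M$. A *box-simplex game* is

$$\min_{x\in[-1,1]^n}\ \max_{y\in\Delta^m}\ f(x,y):=y^\top Mx+b^\top x-c^\top y. \tag{1}$$

The gap of a pair is $\mathrm{Gap}(x,y)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$. Stacking $M$ on $-M$ turns $\min_{x\in[-1,1]^n}\|Mx-c\|_\infty$ into such a game.

For a nonnegative $m\times n$ matrix $E$ without zero columns, the *packing and covering programs* are the dual pair

$$\max\{\mathbf 1^\top x: Ex\le \mathbf 1,\ x\ge0\},\qquad \min\{\mathbf 1^\top y: E^\top y\ge \mathbf 1,\ y\ge0\}. \tag{2}$$

A *mixed program* has nonnegative matrices $E,C$ with $m$ rows in total and asks for

$$x\in\mathbb R^n_{\ge0}\quad\text{with}\quad Ex\le\mathbf 1,\quad Cx\ge\mathbf 1. \tag{3}$$

In each case $N$ is the number of nonzero matrix entries plus $m+n$. The input is given explicitly. We count real arithmetic operations, with $\exp$, $\log$, square roots and uniform random reals at unit cost. The notation $\widetilde O$ hides factors polylogarithmic in $N/\epsilon$.

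### 1.2 Main Results

Throughout, $\epsilon\in(0,1/2)$ and

$$T(N,m,n,\epsilon):=N+m^{1/3}(N/\epsilon)^{2/3}+\sqrt{Nn}/\epsilon .$$

Our algorithms always return a correct answer. Only their runtimes are random.

**Theorem 1.** *For the game (1), a pair with $\mathrm{Gap}(x,y)\le\epsilon\|M\|_\infty$ can be computed in expected time $\widetilde O(T(N,m,n,\epsilon))$.*

**Theorem 2.** *(a) For (2), feasible $x,y$ with $\mathbf 1^\top y\le(1+\epsilon)\mathbf 1^\top x$ can be computed in expected time $\widetilde O(T(N,\max\{m,n\},\min\{m,n\},\epsilon))$.*

*(b) For (3), in expected time $\widetilde O(T(N,m,n,\epsilon))$ one can either find $x\ge0$ with $Ex\le(1+\epsilon)\mathbf 1$ and $Cx\ge\mathbf 1$, or conclude that (3) is infeasible.*

The AM-GM inequality and $m,n\le N$ give

$$T=O\big(\min\{N/\epsilon,\ \ N+(m+n)\epsilon^{-2},\ \ N\epsilon^{-2/3}+n\epsilon^{-4/3}\}\big).$$

The gain over $N/\epsilon$ is a factor $\Omega(\min\{\epsilon^{-1/3},\sqrt{N/n}\})$. For example, take $m=n^{1.2}$ rows with $O(1)$ nonzeros each and $\epsilon=n^{-0.3}$. Then $T=O(n^{1.4})$, whereas both $N/\epsilon$ and the variance-reduction rate $\sqrt{N(m+n)}/\epsilon$ are of order $n^{1.5}$.

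| Problem | Method | Runtime, up to logarithms |
|---|---|---|
| Box-simplex | Area convexity [She17, JT23] | $N/\epsilon$ |
| | SMD [JS20] | $N+(m+n)/\epsilon^2$ |
| Packing, covering | Coupled sampling [KY14] | $N+(m+n)/\epsilon^2$ |
| | Coordinate acceleration [AO19, WRM16] | $N/\epsilon$ |
| Mixed | Multiplicative weights [You14] | $N/\epsilon^2$ |
| | Randomized weights [CQ18] | $N/\epsilon+m/\epsilon^2+n/\epsilon^3$ |
| | Area convexity, width $w$ [BSW19] | $Nw/\epsilon$ |
| All three | **Theorems 1 and 2** | $N+m^{1/3}(N/\epsilon)^{2/3}+\sqrt{Nn}/\epsilon$ |

**Table 1: First-order runtimes.** The entry for [JS20] includes building the samplers and suppresses the dependence on $b$ and $c$.

Section 5 gives a corresponding bound for the constrained MDPs of [JS20].

### 1.3 Technique Overview

The algorithm has a parameter $Q\in[1,1/\epsilon]$, the average number of exact computations per row or column. Its cost is

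$$\widetilde O\Big(NQ+\frac{m}{\epsilon^2Q^2}+\frac{n}{\epsilon^2Q}\Big). \tag{4}$$

Standard variance reduction would have $Q$ in place of $Q^2$ in the middle term. Three ideas supply the extra factor.

*Anchors.* Each primal coordinate stays within a factor $1\pm Q^{-1/2}$ of an anchor. Near the anchor, it responds to the gradient more strongly than mirror descent with a logarithmic barrier would. When it leaves this range, it returns to the mirror descent point, which becomes the new anchor. Each return lowers a nonnegative potential, so an average anchor changes only $\widetilde O(Q)$ times.

*Sleeping constraints.* A constraint of negligible weight barely affects the iterates. We only need to notice when its accumulated violation grows by about $\epsilon$. Between two exact evaluations, the part of this violation that the anchors do not explain has size $Q^{-3/2}$. Tracking it takes $Q^{-3}\epsilon^{-2}$ samples per period, or $(\epsilon Q)^{-2}$ in total.

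*Random thresholds.* Constraints of non-negligible weight need more samples. We give each constraint a random tolerance of at most $\epsilon$. Then, simultaneously for all points that respect every tolerance, only $\widetilde O(n)$ constraints are close to theirs.

### 1.4 Related Work

#### 1.4.1 On Bilinear Games

The closest result is that of Carmon, Jambulapati, Jin and Sidford [CJJS24]. Building on [CJJS21], they solve dense games with a Euclidean or simplex primal domain in time $\widetilde O(mn+m(n/\epsilon)^{2/3}+n/\epsilon^2)$. They combine accelerated ball optimization with rough estimates of the dual weights. Our middle term equals theirs when $N=mn$. Karmarkar, O'Carroll and Sidford [KOS26] obtain $\widetilde O(\epsilon^{-2/3})$ matrix-vector products for the same domains. These results do not cover the box, on which even smooth minimization cannot be accelerated in general [GN15]. They also do not give width-independent multiplicative guarantees.

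We borrow coupled primal-dual sampling from [GK95, KY14, JS20], centered entrywise estimators from [CJST19, CJST20], and randomly timed snapshots from [AM22]. The error term in our column potential plays the role of the ghost iterates of [NJLS09].

#### 1.4.2 On Linear Programming

Lemma 6 is the random sampling argument of Haussler and Welzl [HW87], which underlies Clarkson's algorithm [Cla95]. Updating a coordinate only after a large relative change goes back to interior point methods [Kar84]. Such methods remain preferable at very high accuracy or on very tall dense inputs [B+21], but for general matrices their known runtimes are at least quadratic in the smaller dimension. Diakonikolas and Kornowski [DK26] study the oracle complexity of packing and covering. Our bounds concern runtime with random access to the entries.

## 2 Preliminaries

### 2.1 Positive Systems

A *positive system* consists of vectors $a_1,\dots,a_m\in[0,U]^n$, with $U\ge1$, and signs $\sigma_i\in\{\pm1\}$. It asks for $x\ge0$ with $\sigma_i(a_i^\top x-1)\le0$ for all $i$. Thus $\sigma_i=1$ marks a packing row and $\sigma_i=-1$ a covering row. An equality counts as two rows.

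We add a coordinate numbered $0$. Let $A\in\mathbb R^{m\times(n+1)}$ have rows $\sigma_i(-1,a_i^\top)$, and let $W=|A|$ entrywise. For every $z\in\mathbb R^{n+1}$,

$$(Wz)_i=2z_0+\sigma_i(Az)_i. \tag{5}$$

Let $d_j$ be the number of nonzeros in column $j$ of $A$, and put $\omega_j=1+nd_j/N$. Then

$$1\le\omega_j\le2n,\qquad \sum_j\omega_j\le3n,\qquad 1+d_j\le\omega_jN/n. \tag{6}$$

### 2.2 Continuous-Time Processes

We describe the algorithm as a piecewise-deterministic Markov process [Dav84] and simulate it exactly. The state follows a differential equation, the *flow*. It jumps at *random moves*, which occur at state-dependent rates, and at *forced moves*, which occur as soon as a condition holds.

For a function $F$ of the state, $\mathcal LF$ is its derivative along the flow plus the sum, over random moves, of rate times increment. Increments are measured before any forced move that follows. We use a standard consequence of Dynkin's formula and optional stopping.

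**Fact.** *Let $\tau$ be a bounded stopping time by which boundedly many moves have occurred. Suppose that $F\ge0$ on $[0,\tau]$, that $\mathcal LF\le-\phi\le0$ before $\tau$, and that no forced move up to $\tau$ increases $F$. Let $J$ be the total decrease of $F$ at forced moves. Then*

$$\mathbb E\Big[F(\tau)+\int_0^\tau\phi\,dt+J\Big]\le F(0).$$

*Also, the expected number of random moves of a given kind up to $\tau$ equals the expected integral of their rate.*

## 3 Anchored Stochastic Mirror Descent Framework

All our results follow from the next theorem.

**Theorem 3.** *Given a positive system and $R\ge1$, one can compute in expected time $T(N,m,n,\epsilon)\cdot\mathrm{polylog}(NUR/\epsilon)$ one of the following:*

- **(P)** *a vector $x\ge0$ with $\sigma_i(a_i^\top x-1)\le\epsilon$ for all $i$;*
- **(D)** *a vector $y\ge0$ with $\sum_iy_i\sigma_i(a_i^\top x-1)>0$ for all $x\ge0$ with $\|x\|_1\le R$.*

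### 3.1 The Algorithm

Fix $\delta\in(0,1/2)$ and $Q\in[1,1/\epsilon]$. Let $B=\lceil NU/(\epsilon\delta)\rceil^{c_0}$ and $\Lambda=4\log B$. The absolute constant $c_0$ is large enough that $\Lambda\ge100$ and that $B$ exceeds each fixed polynomial in $N,U,1/\epsilon,1/\delta,\Lambda$ appearing below. Set

$$\Gamma=\frac{\Lambda^2}{\epsilon},\qquad \alpha=\frac{Q}{40\Gamma},\qquad \beta=\frac1{4\Lambda\sqrt Q},\qquad \eta=\frac1B,\qquad L=\lceil\log_2m\rceil+5\le\Lambda-1.$$

Each row tosses $L$ independent fair coins. Its *level* $k_i\in\{0,\dots,L\}$ is the length of its initial run of heads, and its *threshold* is $\zeta_i=(L-k_i)\Lambda$.

Row $i$ stores a score estimate $\hat\theta_i$, a snapshot $v_i$ and a clock $s_i$. Column $j\in\{0,\dots,n\}$ stores an anchor $w_j$, an offset estimate $\hat\rho_j$ and a counter $q_j$. The iterates and their integrals are

$$x_j=w_j(1-4\hat\rho_j),\qquad y_i=\frac{\eta^2e^{2\hat\theta_i}}{v_i},\qquad X(t)=\int_0^tx,\qquad Y(t)=\int_0^ty.$$

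Put $\ell=Ww$. The exact counterparts of the estimates are

$$\theta_i=\Gamma(AX)_i-\zeta_i,\qquad \rho_j=\frac{w_jg_j}{\omega_j}-1,\qquad\text{where } g_j=\omega_j+(A^\top Y)_j.$$

The algorithm computes them only occasionally. A row is *awake* if $\hat\theta_i>0$ and *asleep* otherwise. Its sampling intensity is

$$\kappa_i=\Gamma^2/Q\ \text{ if awake},\qquad \kappa_i=Q+\Gamma^2/Q^2\ \text{ if asleep}.$$

> **Algorithm 1: Anchored SMD**
>
> **Start** from $\hat\theta_i=-\zeta_i$, $v_i=\eta$, $s_i=0$, $w_j=1$, $\hat\rho_j=q_j=0$.
>
> **Flow:** $\ \frac{d}{dt}\hat\theta_i=\Gamma(Aw)_i-\ell_i$, $\quad\frac{d}{dt}s_i=\ell_i$, $\quad\frac{d}{dt}\hat\rho_j=w_j(A^\top v)_j/\omega_j$.
>
> **Random moves:**
> 1. *Probe*$(i,j)$, at rate $\kappa_iW_{ij}w_j$. Add $h=\frac{\Gamma}{\kappa_i}\operatorname{sgn}(A_{ij})\big(\frac{x_j}{w_j}-1\big)$ to $\hat\theta_i$.
> 2. *Push*$(i,j)$, at rate $(y_i+v_i)W_{ij}w_j/\alpha$. Add $\xi=\frac{\alpha}{\omega_j}\operatorname{sgn}(A_{ij})\frac{y_i-v_i}{y_i+v_i}$ to $\hat\rho_j$, and add $\xi^2$ to $q_j$.
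> 3. *Refresh*$(i)$, at rate $Q\ell_i$. If row $i$ is awake, set $v_i\leftarrow\eta e^{\hat\theta_i}$. Otherwise set $v_i\leftarrow\eta$ and $\hat\theta_i\leftarrow\theta_i-s_i$.
>
> **Forced moves:**
>
> 4. *Anchor*$(j)$, when $\hat\rho_j^2+q_j\ge\beta^2$. If $g_j\ge B$, **return** $Y/\|Y\|_1$. Otherwise set $w_j\leftarrow\omega_j/g_j$ and $\hat\rho_j,q_j\leftarrow0$.
> 5. *Retire*$(i)$, when $s_i=6$. From now on $y_i=v_i=0$, and row $i$ has no flow and no moves.
>
> **Return** $(X_1,\dots,X_n)$ when $X_0=1$. **Abort** after $B$ moves, or if an Anchor finds $g_j\le0$.

A row that has not retired is *live*. Only live rows are called awake or asleep, and they have $v_i\ge\eta$. Between moves we have

$$w_j\ge1/B,\qquad |x_j/w_j-1|\le4\beta\le1/2. \tag{7}$$

In particular $x_0\ge1/(2B)$, so the run ends by time $2B$.

**Proposition 4.** *With probability at least $3/5$, Algorithm 1 returns within a number of operations equal to $\Lambda^{O(1)}$ times the expression in (4), and its output is either a vector satisfying (P) or some $\bar y\in\Delta^m$ with $A^\top\bar y\ge-\delta\mathbf 1$.*

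For the proof, define

$$\nu_i=\hat\theta_i-\theta_i+s_i,\qquad e_j=\hat\rho_j-\rho_j,\qquad H_i=(\sqrt{y_i}-\sqrt{v_i})^2.$$

The errors $\nu_i$ and $e_j$ start at zero. With $k$ the number of moves so far, the potential is

$$\Phi=\sum_i\frac{y_i+v_i}{2\Gamma}+\sum_j\omega_j\Big(\log(2Bw_j)-\rho_j+2\hat\rho_j^2+2e_j^2+q_j\Big)+\eta(B-k).$$

Let $\tau$ be the first time that the run ends or one of these failures occurs:

- **(F1)** $|\nu_i|\ge1$ for a live row, or $|e_j|\ge1/8$ for a column;
- **(F2)** $\Phi\ge10n\Lambda$.

The exact offset $\rho_j$ is continuous except at Anchors, which reset it to zero. Hence $|\rho_j|\le\beta+1/8\le1/4$ on all of $[0,\tau]$. On that interval $g_j>0$, and every row or column term of $\Phi$ is nonnegative.

Sections 3.2 and 3.3 condition on the levels and hold for any choice of them.

### 3.2 Design of Estimators

We first record the means and second moments of the two sampling moves. Sums of the form $\sum\mathrm{rate}\cdot(\cdots)$ run over the Probes of one row or the Pushes of one column.

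The Probes of row $i$ have total rate $\kappa_i\ell_i$, and $|h|\le\Gamma/(\Lambda\sqrt Q\,\kappa_i)$ by (7). The choice of $\kappa_i$ gives

$$\sum\mathrm{rate}\cdot h=\Gamma\big(A(x-w)\big)_i,\qquad \Lambda|h|\le1,\qquad \Lambda^2\sum\mathrm{rate}\cdot h^2\le\begin{cases}\ell_i&\text{if awake,}\\ Q\ell_i&\text{if asleep.}\end{cases} \tag{8}$$

For Pushes, the inequality $(y_i-v_i)^2\le2(y_i+v_i)H_i$ and $\omega_j\ge1$ give

$$\sum\mathrm{rate}\cdot\xi=\frac{w_j}{\omega_j}\big(A^\top(y-v)\big)_j,\qquad|\xi|\le\alpha,\qquad\sum_j\omega_j\sum\mathrm{rate}\cdot\xi^2\le2\alpha\sum_i\ell_iH_i. \tag{9}$$

The flow of $\nu_i$ is the negative of the mean in (8), and the flow of $e_j$ is the negative of the mean in (9). Apart from their resets, both errors therefore have zero drift.

**Lemma 5.** *(a) The probability of (F1) at time $\tau$ is at most $1/10$.*

*(b) The probability of (F2) at time $\tau$ is at most $1/10$. Moreover, if column $j$ changes its anchor $J_j$ times up to $\tau$, then*

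$$\mathbb E\int_0^\tau\sum_i\ell_i(y_i+v_i)\,dt\le8\Gamma n\Lambda,\qquad\mathbb E\sum_j\omega_jJ_j\le\frac{2n\Lambda}{\beta^2}. \tag{10}$$

*Proof of (a).* Put $\lambda=8\Lambda$ and

$$F=\sum_{i\text{ live}}e^{-s_i}\cosh(\Lambda\nu_i)+\sum_j\exp(-\lambda^2q_j)\cosh(\lambda e_j)+(B-k).$$

Let $F_i$ be the term of row $i$. By (8) and $e^z\le1+z+z^2$ for $|z|\le1$, an awake row has

$$\mathcal LF_i\le-\ell_iF_i+\ell_iF_i=0.$$

A Refresh of a sleeping row resets $\nu_i$. For such a row,

$$\mathcal LF_i\le Q\ell_iF_i+Q\ell_i(e^{-s_i}-F_i)\le Q\ell_i.$$

This equals its Refresh rate, so the decrease of $B-k$ pays for it.

For a column, $\lambda|\xi|\le1/2$ because $\alpha\le1/(40\Lambda^2)$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, both functions $\exp(\pm\lambda e_j-\lambda^2q_j)$ have nonpositive drift. An Anchor resets the column's term to $1$, and $B-k$ pays for any increase. Retirement decreases $F$.

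The Fact gives $\mathbb EF(\tau)\le F(0)\le2B$. We always have $q_j\le\beta^2+\alpha^2\le1/(8\Lambda^2)$, so (F1) implies $F\ge\frac12e^{\Lambda-8}$. Its probability is therefore at most $4e^8B^{-3}\le1/10$. ∎

### 3.3 Bound on the Potential

*Proof of Lemma 5(b).* We compute the drift of $\Phi$ before $\tau$, and then treat the forced moves.

*Rows.* A Probe multiplies $y_i$ by $e^{2h}\le1+2h+4h^2$. By (8), the flow and the Probes change the term of row $i$ at expected rate at most

$$y_i(Ax)_i-\frac{\ell_iy_i}{\Gamma}+\frac{2y_i}{\Gamma}\sum\mathrm{rate}\cdot h^2.$$

If the row is awake, the last summand is at most $\ell_iy_i/(2\Gamma)$. If it is asleep, then $y_i\le\eta$. The last summand is then at most $\eta$ times the Probe rate, and $\eta(B-k)$ pays for it.

An awake Refresh replaces both $y_i$ and $v_i$ by $\sqrt{y_iv_i}$. This lowers the row term by $H_i/(2\Gamma)$.

Before a sleeping Refresh, the row term is at least $H_i/(2\Gamma)$. Afterwards $\hat\theta_i\le1$, because $|\nu_i|\le1$. The new row term is thus at most $(e^2+1)\eta/(2\Gamma)\le\eta$.

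So every Refresh lowers $\Phi$ by at least $H_i/(2\Gamma)$.

*Columns.* The flow of $\rho_j$ is $w_j(A^\top y)_j/\omega_j$. By (9), this is also the total drift of $\hat\rho_j$. Expanding the squares, the term of column $j$ has drift exactly

$$-w_j(1-4\hat\rho_j)(A^\top y)_j+5\omega_j\sum\mathrm{rate}\cdot\xi^2.$$

By (9), the sum over $j$ is at most $-y^\top Ax+10\alpha\sum_i\ell_iH_i$.

*Total drift.* The bilinear terms cancel. Since $10\alpha=Q/(4\Gamma)$,

$$\mathcal L\Phi\le-\sum_i\ell_i\Big(\frac{y_i}{2\Gamma}+\frac{QH_i}{4\Gamma}\Big)\le-\frac1{8\Gamma}\sum_i\ell_i(y_i+v_i).$$

The last step uses $Q\ge1$ and $v_i\le2y_i+2H_i$.

*Forced moves.* Retirement decreases $\Phi$. An Anchor replaces $w_j$ by $w_j/(1+\rho_j)$ and resets $\rho_j,\hat\rho_j,e_j,q_j$. For $|\rho_j|\le1/4$,

$$\rho_j-\log(1+\rho_j)\le\tfrac34\rho_j^2\le\tfrac32\hat\rho_j^2+\tfrac32e_j^2.$$

The Anchor therefore lowers $\Phi$ by at least $\omega_j(\hat\rho_j^2/2+q_j)\ge\omega_j\beta^2/2$.

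Finally, $\Phi(0)\le3n\log(2B)+2\le n\Lambda$. The Fact gives (10), and Markov's inequality bounds the probability of (F2). ∎

### 3.4 Bound on the Awake Rows

The trajectory depends on the thresholds, so we need a statement that holds for all points at once.

**Lemma 6.** *There is $Z=O(n\log^2(2m))$ such that the following holds with probability at least $9/10$ over the levels. No row has level $L$. Also, for every $z\in\mathbb R^{n+1}$ with $\Gamma(Az)_i-\zeta_i<\Lambda-1$ for all $i$, at most $Z$ rows satisfy $\Gamma(Az)_i-\zeta_i\ge-1$.*

*Proof.* Some row has level $L$ with probability at most $m2^{-L}\le1/32$. For $0\le l<L$, define

$$V_l(z)=\{i:\ k_i\ge l,\ \ \Gamma(Az)_i\ge(L-l)\Lambda-1\}.$$

Condition on the first $l$ tosses of every row. As $z$ varies, $V_l(z)$ takes at most $(m+1)^{n+1}$ values. This is the usual bound on the number of membership patterns of $m$ halfspaces in $\mathbb R^{n+1}$.

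Let $Z'=(n+1)\log_2(m+1)+\log_2(20L)$. A fixed set of more than $Z'$ rows gets only tails on the next toss with probability at most $2^{-Z'}$. By a union bound, with probability at least $19/20$, every set $V_l(z)$ larger than $Z'$ contains a row of level above $l$.

Such a row has $\Gamma(Az)_i-\zeta_i\ge\Lambda-1$. So for $z$ as in the statement, $|V_l(z)|\le Z'$ for every $l$. Each row being counted lies in $V_{k_i}(z)$, and we may take $Z=LZ'$. ∎

**Lemma 7.** *On $[0,\tau]$, every row satisfies $\theta_i<\Lambda-1$, and hence $(AX)_i\le\epsilon$. On the event of Lemma 6,*

$$\sum_i\int_0^\tau\mathbb 1[i\text{ awake}]\,\ell_i\,dt\le6Z.$$

*Proof.* For a live row before $\tau$,

$$\eta e^{\hat\theta_i}=\sqrt{y_iv_i}\le\Gamma\Phi\le B.$$

Thus $\hat\theta_i\le\Lambda/2$, and $\theta_i=\hat\theta_i+s_i-\nu_i\le\Lambda/2+7<\Lambda-1$. By continuity, this bound also holds at the earlier of $\tau$ and the row's retirement. It implies $(AX)_i\le(L+1)\Lambda/\Gamma\le\epsilon$.

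At retirement, (7) gives $(WX)_i\ge s_i/2=3$. Since $X_0\le1$, identity (5) gives $\sigma_i(AX)_i\ge1$ then and at all later times. As $(AX)_i\le\epsilon$ at retirement, we must have $\sigma_i=-1$. So $(AX)_i\le-1$ from then on, which proves the first claim.

Before $\tau$, an awake row has $\theta_i>-1$. By (5) and (7),

$$\ell_i\le2(Wx)_i=4x_0+\frac{2\sigma_i}{\Gamma}\frac{d\theta_i}{dt}.$$

Integrating over the times at which $\theta_i>-1$ gives

$$\int_0^\tau\mathbb 1[\theta_i>-1]\,\ell_i\,dt\le4\int_0^\tau\mathbb 1[\theta_i>-1]\,x_0\,dt+\frac{2\sigma_i}{\Gamma}\Big[(\theta_i+1)_+\Big]_0^\tau.$$

By the first claim and Lemma 6, at most $Z$ rows have $\theta_i>-1$ at any time. The first terms therefore sum to at most $4Z$.

The bracket vanishes at time $0$, since $\zeta_i\ge\Lambda$. At time $\tau$ it is at most $\Lambda\le\Gamma$, and it is nonzero for at most $Z$ rows. The second terms therefore sum to at most $2Z$. ∎

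### 3.5 Implementation and Runtime

*Proof of Proposition 4.*

*Simulation.* Row $i$ maintains $\ell_i$, $(Aw)_i$, and a balanced tree for drawing $j$ with probability proportional to $W_{ij}w_j$. Column $j$ maintains $(A^\top v)_j$. Each row and column stores its values at the last time it was updated.

Between updates, $\hat\theta_i$, $s_i$ and $\hat\rho_j$ are affine in time, $X_j$ is quadratic, and $y_i$ is the exponential of an affine function. Any of these, and also $Y_i$, can be evaluated in constant time.

A heap holds the next time of each kind of move for each row and column, and the time at which $X_0=1$. Between updates of a row:

- its Refresh rate is constant;
- its total Probe rate is piecewise constant, with at most one breakpoint;
- its total Push rate is the sum of a constant and an exponential, which we treat as two separate clocks.

Each waiting time can thus be drawn in closed form. The times of forced moves, and the time at which $X_0=1$, solve equations of degree at most two. We redraw a clock whenever it rings or its row or column is updated, which preserves the law of the process.

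A Probe or Push updates one row and at most one column, and costs $O(\log N)$. Here it matters that no rate depends on $\hat\rho$. A Refresh or Retire costs $O(\log N)$ per nonzero of its row. An Anchor of column $j$ costs $O((1+d_j)\log N)$.

*Expected work.* Condition on the event of Lemma 6. Up to factors $O(\log N)$, the expected work until $\tau$ is as follows.

- Initialization, Refreshes and Retires cost $O(NQ)$, since $\int\ell_i\le6$ over the life of each row.
- Anchors cost $O\big((N/n)\cdot n\Lambda/\beta^2\big)=O(NQ\Lambda^3)$, by (6) and (10).
- Pushes cost at most $8\Gamma n\Lambda/\alpha=O(n\Lambda\Gamma^2/Q)$, by (10).
- Probes of sleeping rows cost at most $6m(Q+\Gamma^2/Q^2)$.
- Probes of awake rows cost at most $6Z\Gamma^2/Q$, by Lemma 7.

The sum is $\Lambda^{O(1)}$ times the expression in (4). We allow ten times this sum as a work budget, which is less than $B$.

*Correctness.* There are four bad events: failure of Lemma 6, (F1), (F2), and exceeding the budget by time $\tau$. Each adds at most $1/10$ to the failure probability. Outside them, the algorithm returns at time $\tau$.

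If it returns because $X_0=1$, Lemma 7 gives (P).

Otherwise some $g_j\ge B$, so $U\|Y\|_1\ge B-2n$. All $g_j$ are positive, so $A^\top Y\ge-2n\mathbf 1$. Hence

$$A^\top\frac{Y}{\|Y\|_1}\ge-\frac{2nU}{B-2n}\mathbf 1\ge-\delta\mathbf 1.\qquad∎$$

*Proof of Theorem 3.* Choose

$$Q=\max\Big\{1,\ \Big(\frac{m}{N\epsilon^2}\Big)^{1/3},\ \frac1\epsilon\sqrt{\frac nN}\Big\}\le\frac1\epsilon.$$

Each term of (4) is then at most $NQ\le T(N,m,n,\epsilon)$. Both outputs of Proposition 4 can be checked in $O(N)$ time. We repeat the algorithm, cutting off each run at its budget, until a check succeeds.

Apply this procedure to the rows $a_i'=a_i/(1+\sigma_i\epsilon)$, with $\delta=\epsilon/(4(1+R))$. These rows satisfy

$$\sigma_i(a_i'^\top x-1)=\frac{\sigma_i(a_i^\top x-1)-\epsilon}{1+\sigma_i\epsilon}.$$

A primal output therefore violates each original row by at most $3\epsilon$.

Given a dual output $\bar y$, set $y_i=\bar y_i/(1+\sigma_i\epsilon)$. Then $\|y\|_1\ge1/2$. For $x\ge0$ with $\|x\|_1\le R$,

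$$\sum_iy_i\sigma_i(a_i^\top x-1)\ge\epsilon\|y\|_1-\delta(1+R)>0.$$

Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

## 4 Box-Simplex Games and Positive Programs

In this section it suffices to reach accuracy $O(\epsilon)$, since $\epsilon$ can be rescaled.

### 4.1 Box-Simplex Games

*Proof of Theorem 1.* The case $M=0$ is trivial, so scale to $\|M\|_\infty=1$. Flip signs of variables to make $b\ge0$, and substitute $x=2u-\mathbf 1$. After redefining $c$, the payoff is, up to a factor $2$ and an additive constant,

$$\tilde f(u,y)=y^\top(Mu-c)+b^\top u,\qquad u\in[0,1]^n,\qquad\min_ic_i=0.$$

A row with $c_i>2$ is never a best response, so we delete it. If $b_j>1$, then $u_j=0$ is optimal against every $y$, so we fix $u_j=0$. Neither step changes the gap of the remaining pairs.

The point $u=0$ shows that the value is at most $0$. A row with $c_i=0$ shows that it is at least $-1$.

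Write $M=M^+-M^-$ for the positive and negative parts. For a guess $\gamma\in[-1,0]$, consider the following system in nonnegative variables $u,\bar u\in\mathbb R^n$ and $t,\bar t\in\mathbb R$:

$$u+\bar u=\mathbf 1,\qquad t+\bar t=1,\qquad b^\top u+\bar t\le1,$$

$$(M^+u+M^-\bar u)_i+3t+2\bar t\le2+\gamma+c_i+(M^-\mathbf 1)_i\quad\text{for all }i. \tag{11}$$

The right sides of (11) lie in $[1,5]$. Dividing by them gives a positive system with $U=O(1)$, size $O(N)$, $O(m+n)$ rows and $O(n)$ variables. Apply Theorem 3 with $R=n+1$. Since $n^{1/3}(N/\epsilon)^{2/3}\le N+\sqrt{Nn}/\epsilon$, this costs $\widetilde O(T(N,m,n,\epsilon))$.

In case (P), we have $\|u+\bar u-\mathbf 1\|_\infty\le\epsilon$, $|t+\bar t-1|\le\epsilon$ and $b^\top u\le t+2\epsilon$. Substituting in (11), the point $u'=\min\{u,\mathbf 1\}$ satisfies $\max_y\tilde f(u',y)\le\gamma+O(\epsilon)$.

In case (D), take any $u\in[0,1]^n$ with $b^\top u\le1$. Evaluate the certificate at $(u,\mathbf 1-u,b^\top u,1-b^\top u)$. All rows other than (11) are tight there. So the multipliers of the unscaled rows (11) normalize to some $\hat y\in\Delta^m$ with $\tilde f(u,\hat y)>\gamma$ for all such $u$. If instead $b^\top u>1$, then $\tilde f(u,\hat y)>\tilde f(0,\hat y)>\gamma$. Thus $\min_u\tilde f(u,\hat y)>\gamma$.

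Bisection on $\gamma$, with $O(\log(1/\epsilon))$ calls, gives a pair with gap $O(\epsilon)$. ∎

### 4.2 Packing and Covering

*Proof of Theorem 2(b).* If a variable appears in no packing row, make it large enough to satisfy all covering rows that contain it. Remove the variable and those rows.

Scale each remaining column so that its largest packing entry is $1$. Every feasible point now lies in $[0,1]^n$. Set aside the covering rows that have an entry above $n/\epsilon$, and apply Theorem 3 with $U=n/\epsilon$ and $R=n$.

Output (D) proves infeasibility. Given output (P), the vector $x/(1-\epsilon)+(\epsilon/n)\mathbf 1$ satisfies every covering row, including those set aside. It exceeds the packing bounds by $O(\epsilon)$. ∎

*Proof of Theorem 2(a).* Scale so that $\min_j\max_iE_{ij}=1$. The optimum is then at least $1$.

Set aside the columns that have an entry above $n/\epsilon$. Their packing variables will be zero. Each of their covering constraints can be met at cost $\epsilon/n$, for a total of at most $\epsilon$.

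For the remaining matrix, consider

$$\lambda^*=\min_{x\in\Delta^n}\max_{y\in\Delta^m}y^\top Ex.$$

A column whose largest entry is $1$ certifies $\lambda^*\le1$. Averaging one maximizing row per column certifies $\lambda^*\ge1/n$.

Suppose $m\ge n$. For a guess $\lambda\in[1/n,1]$, apply Theorem 3 with $R=1$ to the system $Ex/\lambda\le\mathbf 1$, $\mathbf 1^\top x\ge1$.

- Output (P) normalizes to $\hat x\in\Delta^n$ with $E\hat x\le(1+O(\epsilon))\lambda\mathbf 1$.
- Output (D), evaluated at the unit vectors, normalizes to $\hat y\in\Delta^m$ with $E^\top\hat y\ge\lambda\mathbf 1$.

If $m<n$, use instead the system $E^\top y/\lambda\ge\mathbf 1$, $\mathbf 1^\top y\le1$, which has $m$ variables. Now (P) gives $E^\top\hat y\ge(1-O(\epsilon))\lambda\mathbf 1$, and (D) gives $E\hat x\le\lambda\mathbf 1$.

In both cases, bisection on $\log\lambda$ yields $E\hat x\le\lambda_+\mathbf 1$ and $E^\top\hat y\ge\lambda_-\mathbf 1$ with $\lambda_+/\lambda_-\le1+O(\epsilon)$. Return $\hat x/\lambda_+$ and $\hat y/\lambda_-$, extended to the columns set aside. ∎

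## 5 Constrained MDPs

We return to the constrained problem of [JS20], now with explicitly given transitions. There are $S$ states, $m$ state-action pairs and a transition matrix $P\in\mathbb R^{m\times S}$. Let $\hat I\in\mathbb R^{m\times S}$ map each pair to its state.

A stationary policy $\pi$ has transition matrix $P^\pi$, stationary distribution $p^\pi$ and occupancy $\mu^\pi_{i,a}=p^\pi_i\pi_i(a)$. Assume that every policy satisfies

$$\|(P^\pi)^{t_{\rm mix}}-\mathbf 1(p^\pi)^\top\|_\infty\le1/2.$$

Let $D\in[0,D_{\max}]^{m\times K}$, with $D_{\max}\ge1$, and put $N=\mathrm{nnz}(P)+\mathrm{nnz}(D)+K$.

**Corollary 8.** *Suppose some policy satisfies $D^\top\mu^\pi\ge\mathbf 1$. Then a policy with $D^\top\mu^\pi\ge(1-\epsilon)\mathbf 1$ can be computed in expected time*

$$\widetilde O\Big(T\big(N,\ m,\ S+K,\ \epsilon/(D_{\max}t_{\rm mix})\big)\Big),$$

*where $\widetilde O$ also hides logarithms of $D_{\max}t_{\rm mix}$.*

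*Proof.* Let $G=4D_{\max}t_{\rm mix}$ and $\epsilon'=\epsilon/(5G)$. Apply Theorem 3, with accuracy $\epsilon'$ and $R=S+1$, to this system in $u,\bar u\in\mathbb R^S_{\ge0}$ and $z\in\mathbb R^K_{\ge0}$:

$$u+\bar u=\mathbf 1,\qquad\mathbf 1^\top z=1,\qquad Pu+\hat I\bar u+Dz/G\le\big(1+(1-\epsilon)/G\big)\mathbf 1.$$

Output (P) is impossible. Averaging the last block under a feasible occupancy would give

$$(1-\epsilon')(1+1/G)\le(1+\epsilon')\big(1+(1-\epsilon)/G\big),$$

and hence $\epsilon/G\le4\epsilon'$.

So we obtain (D). Normalize the multipliers of the last block to $\mu\in\Delta^m$. Evaluating the certificate at $(u,\mathbf 1-u,z)$, with $z$ a unit vector, shows that

$$\mu^\top\big(G(P-\hat I)u+d\big)>1-\epsilon \tag{12}$$

for every $u\in[0,1]^S$ and every column $d$ of $D$.

Define $\pi_i(a)\propto\mu_{i,a}$, arbitrarily at states of zero mass. Fix a column $d$, put $d^\pi_i=\sum_a\pi_i(a)d_{i,a}$, and let

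$$\psi=\sum_{t\ge0}\big((P^\pi)^t-\mathbf 1(p^\pi)^\top\big)d^\pi.$$

The $t$-th term has $\ell_\infty$ norm at most $2^{-\lfloor t/t_{\rm mix}\rfloor}D_{\max}$, so $\|\psi\|_\infty\le G/2$. The series also telescopes to give

$$(P^\pi-I)\psi+d^\pi=(d^\top\mu^\pi)\mathbf 1.$$

Taking $u=\frac12\mathbf 1+\psi/G$ in (12) yields $d^\top\mu^\pi>1-\epsilon$. ∎

## 6 Conclusion

Box-simplex games and positive linear programs do not require $1/\epsilon$ work per constraint. The rate $N/\epsilon$ improves by a polynomial factor whenever $1/\epsilon$ and $N/n$ are both polynomially large. Several questions remain open.

*The exponent $2/3$.* Is time $\widetilde O(N)+n\cdot\mathrm{poly}(1/\epsilon)$ achievable? An oracle lower bound with exponent $2/3$ holds for maxima of general convex functions [CJJS21], but it does not apply to explicit linear constraints.

*Wide mixed programs.* Theorem 2(a) benefits from either kind of rectangular shape. Theorem 2(b) benefits only from tall ones, because Lemma 7 uses identity (5), which the transposed system does not satisfy.

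*Finite precision.* We have counted real arithmetic operations. The bit complexity of the simulation in Section 3.5 has not been analyzed.
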